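# Three Layers, One Convex Hull: a Short Proof of the Increasing Complexity of Satisfiability in Pearl's Causal Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's Causal Hierarchy (PCH) distinguishes statements about observations, interventions, and counterfactuals. Dörfler, van der Zander, Bläser, and Liśkiewicz showed that satisfiability for basic and linear languages with summation is $\mathsf{NP}^{\mathsf{PP}}$-, $\mathsf{PSPACE}$-, and $\mathsf{NEXP}$-complete on these three layers.

We give a simpler proof of the whole classification, for every fixed domain with at least two values. A single convexity argument reduces all upper bounds to deterministic models. The $\mathsf{PSPACE}$ bound then follows from one lexicographic pass over the values of the variables. $\mathsf{NEXP}$-hardness follows from one equation, with no consistency constraints.

## 1 Introduction

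A Structural Causal Model (SCM) answers questions of three kinds (Pearl, 2009). It determines how often patients recover, $\mathbb P(Y{=}1)$, and how often they would recover if all were treated, $\mathbb P([X{=}1]Y{=}1)$. It also determines how many would recover with treatment but not without it, $\mathbb P([X{=}1]Y{=}1\wedge[X{=}0]Y{=}0)$. These are the probabilistic, interventional, and counterfactual layers of the PCH. The satisfiability problem asks whether a Boolean combination of inequalities between such terms holds in some SCM. If terms may contain the summation operator $\Sigma$, its complexity depends on the layer.

**Theorem 1** (Dörfler et al., 2025). *The problems $\mathrm{SAT}^{base\langle\Sigma\rangle}_{\mathcal L_i}$ and $\mathrm{SAT}^{lin\langle\Sigma\rangle}_{\mathcal L_i}$ are $\mathsf{NP}^{\mathsf{PP}}$-complete for $i=1$, $\mathsf{PSPACE}$-complete for $i=2$, and $\mathsf{NEXP}$-complete for $i=3$.*

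**Related Work.** Fagin, Halpern, and Megiddo (1990) proved that linear probabilistic satisfiability without $\Sigma$ is $\mathsf{NP}$-complete. Their argument that a model of small support suffices underlies both the original proof of Theorem 1 and ours. Mossé, Ibeling, and Icard (2022) extended their result to the higher layers. Van der Zander, Bläser, and Liśkiewicz (2023) began the study of $\Sigma$, for polynomial terms.

The only proof of Theorem 1 that we know is that of Dörfler et al. (2025). Later work constrains the model (Bläser et al., 2025) or studies parameterized complexity (Ganian et al., 2025). Like Ganian et al., we view an SCM as a random choice of deterministic functions. This is the response-function representation of Balke and Pearl (1994).

From Dörfler et al. we keep the source problems E-MajSat and QBF, the use of a sum over interventions as a universal quantifier, and the idea of forcing a causal order by making one variable react to another. They also already guess function values without storing whole functions.

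**Our Contribution.** The main savings come from two observations.

- The outcome of an intervention is the unique solution of a fixed-point equation. Summing over candidate solutions lets us read a model's function tables once, in order. No recursion over interventions is needed.
- The truth value of an event $[\mathbf Y{=}\mathbf y]X{\neq}0$ in a deterministic model is a function of $\mathbf y$, whatever the parents of $X$ are. It can therefore serve as a Skolem function without any constraints on the model.

| Step | Dörfler et al. (2025) | This paper |
|---|---|---|
| Handling probabilities in the upper bounds | small-model arguments for layers 1 and 2; the theorem of Mossé et al. for layer 3 | Carathéodory's theorem, once |
| $\mathsf{PSPACE}$-hardness | a control variable and a chain of ordering equations, plus the main equation | two equations, no auxiliary variable |
| Membership in $\mathsf{PSPACE}$ | recursive simulation of all interventions | one identity and one loop |
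| $\mathsf{NEXP}$-hardness | a variable per occurrence of a relation and four families of consistency constraints, plus the main equation | one equation |

*Table 1: The two proofs compared. Our $\mathsf{NP}^{\mathsf{PP}}$-hardness reduction is a minor variant of the original.*

Our proof uses no earlier result on probabilistic or causal satisfiability.

**Structure of the Paper.** Sec. 2 fixes notation and lists the classical results we use. Sec. 3 proves Theorem 1 in full. Sec. 4 applies the same convexity argument to the upper bound of Dörfler et al. for polynomial languages. The appendix contains two comparisons with the original proof, on which nothing else depends.

## 2 Preliminaries

### 2.1 The Languages and their Models

Fix $\mathit{Val}=\{0,\dots,c-1\}$ with $c\ge2$. An *atomic event* has the form $X{=}x$, where $X$ is a random variable and $x$ is a value or a dummy variable. An *intervention* $\alpha$ is a possibly empty conjunction of atomic events, read as a partial assignment. (One may exclude contradictory interventions or let the last assignment count. The proofs are the same.) The events of the three layers are:

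1. Boolean combinations $\delta$ of atomic events;
2. expressions $[\alpha]\delta$, where an empty $\alpha$ gives $\delta$ itself;
3. Boolean combinations of expressions $[\alpha]\delta$.

*Basic* terms with summation are built from the primitives $\mathbb P(\varepsilon)$, for events $\varepsilon$, by the operators $\sum_x$, where the dummy variable $x$ ranges over $\mathit{Val}$. *Linear* terms may also use $+$. A *formula* is a Boolean combination of inequalities $t\le t'$ with no free dummy variables. We use $=$ and $>$ as abbreviations, and write $0$ for $\mathbb P(X{=}0\wedge X{\ne}0)$.

An SCM $\mathfrak M$ has a distribution $P$ on finitely many exogenous values $\mathbf u$ and endogenous variables in some *causal order* $V_1\prec\dots\prec V_n$. Each $V_i$ is computed by a function of $\mathbf u$ and the preceding variables. The order belongs to the model and is not prescribed by the formula. A variable that does not occur in the formula can be eliminated by substituting its function into the later ones, so we assume there is none.

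Fixing $\mathbf u$ leaves a deterministic SCM $f^{\mathbf u}$. We call a deterministic SCM a *mechanism* and write it as a map $f:\mathit{Val}^n\to\mathit{Val}^n$ of the form

$$f(\mathbf x)=\bigl(f_1,\ f_2(x_1),\ \dots,\ f_n(x_1,\dots,x_{n-1})\bigr).$$

For $\mathbf w\in\mathit{Val}^n$, let $\alpha(\mathbf w)$ be $\mathbf w$ with the coordinates assigned by $\alpha$ overwritten. The *outcome* of $f$ under $\alpha$ is the unique solution of

$$\mathbf x=\alpha(f(\mathbf x)),\tag{1}$$

found by computing $x_1,\dots,x_n$ in turn. In particular, $x_i$ depends only on what $\alpha$ does to $V_1,\dots,V_i$.

The event $[\alpha]\delta$ holds in $f$ if this outcome satisfies $\delta$, and Boolean combinations are evaluated as usual. The value $[\![\mathbb P(\varepsilon)]\!]_{\mathfrak M}$ is the probability that $\varepsilon$ holds in $f^{\mathbf u}$. This determines the values of all terms and the truth of all formulas.

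### 2.2 Satisfiability Problems and Classical Tools

The problems $\mathrm{SAT}^{base\langle\Sigma\rangle}_{\mathcal L_i}$ and $\mathrm{SAT}^{lin\langle\Sigma\rangle}_{\mathcal L_i}$ ask whether a formula of layer $i$, with basic or linear terms respectively, is true in some SCM. It suffices to prove hardness for the former and membership for the latter.

We reduce from three standard problems. In each, $\psi(\mathbf a,\mathbf b)$ is a propositional formula in variables $a_1,\dots,a_k,b_1,\dots,b_\ell$, and completeness refers to polynomial-time many-one reductions.

- **E-MajSat.** Is there an $\mathbf a$ such that more than half of all $\mathbf b$ satisfy $\psi$? This is $\mathsf{NP}^{\mathsf{PP}}$-complete (Littman et al., 1998).
- **QBF.** For $\ell=k$, is $\exists a_1\forall b_1\cdots\exists a_k\forall b_k\,\psi$ true? Equivalently, are there Boolean *Skolem functions* $a_i=s_i(b_1,\dots,b_{i-1})$ that make $\psi$ true for all $\mathbf b$? This is $\mathsf{PSPACE}$-complete (Stockmeyer and Meyer, 1973).
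- **DQBF.** Given sets $D_1,\dots,D_k\subseteq\{1,\dots,\ell\}$, are there Boolean Skolem functions $a_i=s_i(\mathbf b_{D_i})$ that make $\psi$ true for all $\mathbf b$? This is $\mathsf{NEXP}$-complete (Peterson et al., 2001; see also Chen et al., 2022).

We also use four textbook facts (Schrijver, 1986; Arora and Barak, 2009):

- A point in the convex hull of $S\subseteq\mathbb R^m$ is a convex combination of at most $m+1$ points of $S$ (Carathéodory).
- Linear programs can be solved in polynomial time.
- $\#\mathsf P$ functions can be computed in polynomial time with a $\mathsf{PP}$ oracle.
- $\mathsf{NPSPACE}=\mathsf{PSPACE}$ (Savitch).

Whenever a value in $\mathit{Val}$ is used as a truth value, nonzero means true. Accordingly, a random variable $X$ inside a Boolean formula stands for the event $X{\neq}0$.

## 3 The Complexity of Satisfiability for Linear Languages with Marginalization

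We first dispose of the probabilities, on all layers at once. Every linear term $t$ satisfies

$$[\![t]\!]_{\mathfrak M}=\sum_{\mathbf u}P(\mathbf u)\,[\![t]\!]_{f^{\mathbf u}},\tag{2}$$

since this holds for primitives by definition and is preserved by sums. Conversely, every distribution on mechanisms with a common causal order comes from an SCM: let one exogenous variable select the mechanism.

**Fact 2.** *Let $\varphi$ be a single inequality $t>t'$ or a conjunction of equations $t=0$. If $\varphi$ is satisfiable, then some mechanism satisfies it.*

*Proof.* Use (2). If the average of $t-t'$ is positive, then so is one of its values. If nonnegative terms have average zero, then they all vanish at every $\mathbf u$ with $P(\mathbf u)>0$. ∎

For the upper bounds, let $t_1,\dots,t_m$ be the sides of the inequalities in a formula $\varphi$. The *profile* of a mechanism $f$ is

$$\pi(f)=\bigl([\![t_1]\!]_f,\dots,[\![t_m]\!]_f\bigr).$$

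Distributing $\Sigma$ over $+$ writes each $t_j$ as a sum of at most $|\varphi|$ terms $\sum_{\mathbf z}\mathbb P(\varepsilon(\mathbf z))$. In a mechanism, such a term counts the $\mathbf z$ for which $\varepsilon(\mathbf z)$ holds. The entries of a profile are therefore integers between $0$ and $|\varphi|c^{|\varphi|}$, so they have polynomially many bits.

**Lemma 3.** *The following procedure has an accepting run if and only if $\varphi$ is satisfiable. Steps 1 and 3 take nondeterministic polynomial time.*

1. *Guess a causal order.*
2. *Nondeterministically generate $m+1$ profiles of mechanisms with this order.*
3. *Guess truth values for the inequalities that make $\varphi$ true. Accept if some convex combination of the generated profiles, substituted for $(t_1,\dots,t_m)$, yields these truth values.*

*Proof.* By (2) and its converse, the values of $(t_1,\dots,t_m)$ in SCMs with a given order form exactly the convex hull of the profiles for that order. By Carathéodory's theorem, $m+1$ profiles suffice for any point of this hull.

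The test in Step 3 is a linear program of polynomial size in the $m+1$ weights. To handle strict inequalities, replace each $t>t'$ by $t\ge t'+\eta$, maximize $\eta\le1$, and accept if the program is feasible with a positive optimum. ∎

For each upper bound, it remains to give a *generator*: a nondeterministic routine whose possible outputs, given $\varphi$ and an order, are exactly the profiles for that order.

### 3.1 The Probabilistic Level

Without interventions, a formula sees only one outcome of a mechanism. Choosing this outcome accounts for $\mathsf{NP}$, and summation accounts for $\mathsf{PP}$.

**Lemma 4.** *$\mathrm{SAT}^{base\langle\Sigma\rangle}_{\mathcal L_1}$ is $\mathsf{NP}^{\mathsf{PP}}$-hard.*

*Proof.* Given an E-MajSat instance $\psi$, take random variables $X_1,\dots,X_k,A,B$. Obtain $\psi'$ from $\psi$ by replacing $a_i$ with $X_i{\ne}0$ and $b_j$ with $B{=}z_j$. Let $\beta$ be the event $A{=}0\wedge B{=}1\wedge\bigwedge_{j=1}^{\ell}(A{=}z_j\vee B{=}z_j)$, and output

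$$\sum_{\mathbf z}\mathbb P(\beta\wedge\psi')>\sum_{\mathbf z}\mathbb P(\beta\wedge\neg\psi').$$

By Fact 2, we need only consider mechanisms. Both sides vanish unless the outcome has $A=0$ and $B=1$. In that case, $\beta$ says that $\mathbf z\in\{0,1\}^\ell$. The two sides then count the satisfying and the falsifying assignments of $\psi(\mathbf a,\cdot)$, where $\mathbf a$ lists the truth values of the $X_i$. Every $\mathbf a$ arises in this way from constant functions. ∎

**Theorem 5.** *$\mathrm{SAT}^{base\langle\Sigma\rangle}_{\mathcal L_1}$ and $\mathrm{SAT}^{lin\langle\Sigma\rangle}_{\mathcal L_1}$ are $\mathsf{NP}^{\mathsf{PP}}$-complete.*

*Proof.* Hardness is Lemma 4. A profile depends only on the outcome $\mathbf x$ under the empty intervention, and every $\mathbf x\in\mathit{Val}^n$ is such an outcome. The generator guesses $\mathbf x$. For each term $\sum_{\mathbf z}\mathbb P(\delta(\mathbf z))$, it counts the $\mathbf z$ such that $\mathbf x$ satisfies $\delta(\mathbf z)$. This count is a $\#\mathsf P$ function, so Lemma 3 gives membership in $\mathsf{NP}^{\mathsf{PP}}$. ∎

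### 3.2 The Interventional Level

To encode a QBF, we intervene on the universal variables and let the mechanism answer with the existential ones. This leaves the functions of the universal variables unused, so they are available to force the causal order.

**Lemma 6.** *$\mathrm{SAT}^{base\langle\Sigma\rangle}_{\mathcal L_2}$ is $\mathsf{PSPACE}$-hard.*

*Proof.* Given $\exists a_1\forall b_1\cdots\exists a_k\forall b_k\,\psi$, take $\mathbf X=(X_1,\dots,X_k)$ and $\mathbf Y=(Y_1,\dots,Y_k)$. Let $\chi$ be the event $\bigwedge_{j=1}^k\bigl(Y_j\leftrightarrow(X_1\vee\dots\vee X_j)\bigr)$, and output

$$\sum_{\mathbf y}\mathbb P\bigl([\mathbf Y{=}\mathbf y]\,\neg\psi(\mathbf X,\mathbf Y)\bigr)=0\quad\wedge\quad\sum_{\mathbf x}\mathbb P\bigl([\mathbf X{=}\mathbf x]\,\neg\chi\bigr)=0.\tag{3}$$

If the QBF has Skolem functions $s_i$, use the order $X_1\prec Y_1\prec\dots\prec X_k\prec Y_k$ and set

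$$X_i:=s_i(Y_1,\dots,Y_{i-1}),\qquad Y_j:=X_1\vee\dots\vee X_j.$$

This mechanism satisfies (3).

Conversely, if (3) is satisfiable, then by Fact 2 some mechanism satisfies it. Let $i\le j$. By the second equation, $Y_j$ is false under $[\mathbf X{=}\mathbf 0]$ and becomes true when only the value assigned to $X_i$ is changed to $1$. Hence $X_i\prec Y_j$. So the truth value of $X_i$ under $[\mathbf Y{=}\mathbf y]$ is a function of $y_1,\dots,y_{i-1}$ alone. By the first equation, these functions make $\psi$ true for all $\mathbf y\in\{0,1\}^k$. ∎

**Theorem 7.** *$\mathrm{SAT}^{base\langle\Sigma\rangle}_{\mathcal L_2}$ and $\mathrm{SAT}^{lin\langle\Sigma\rangle}_{\mathcal L_2}$ are $\mathsf{PSPACE}$-complete.*

*Proof.* Hardness is Lemma 6. For $\mathbf x,\mathbf w\in\mathit{Val}^n$, let $h(\mathbf x,\mathbf w)$ be the value of $(t_1,\dots,t_m)$ when each primitive $\mathbb P([\alpha]\delta)$, with its dummy variables instantiated, is given the value

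$$\begin{cases}1&\text{if }\mathbf x=\alpha(\mathbf w)\text{ and }\mathbf x\text{ satisfies }\delta,\\0&\text{otherwise.}\end{cases}$$

We can compute $h$ in polynomial space by running through the values of the dummy variables. For every mechanism $f$,

$$\pi(f)=\sum_{\mathbf x\in\mathit{Val}^n}h\bigl(\mathbf x,f(\mathbf x)\bigr).\tag{4}$$

Indeed, the identity holds for a single primitive because (1) has exactly one solution, and it is preserved by sums.

The generator evaluates (4) while guessing $f$:

> Run through all $\mathbf x\in\mathit{Val}^n$ in lexicographic order. At each $\mathbf x$, guess $\mathbf w\in\mathit{Val}^n$, keeping the previous value of $w_i$ whenever the prefix $(x_1,\dots,x_{i-1})$ has not changed. Add $h(\mathbf x,\mathbf w)$ to a running total. At the end, output the total.

The vectors with a given prefix are consecutive in lexicographic order. The permitted sequences of guesses are therefore exactly those in which each $w_i$ is a function of $x_1,\dots,x_{i-1}$, that is, those with $\mathbf w=f(\mathbf x)$ throughout for some mechanism $f$. By (4), the possible outputs are exactly the profiles.

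Between iterations, the generator stores only $\mathbf x$, $\mathbf w$, and the total. Lemma 3 and Savitch's theorem give membership in $\mathsf{PSPACE}$. ∎

### 3.3 The Counterfactual Level

A counterfactual event may contain several interventions. We can thus query each Skolem function by its own intervention, which mentions only the permitted arguments.

**Lemma 8.** *$\mathrm{SAT}^{base\langle\Sigma\rangle}_{\mathcal L_3}$ is $\mathsf{NEXP}$-hard.*

*Proof.* Given a DQBF instance $(\psi,D_1,\dots,D_k)$, take random variables $X_1,\dots,X_k,Y_1,\dots,Y_\ell$. Obtain $\psi'$ from $\psi$ by the substitutions

$$a_i\ \mapsto\ [\mathbf Y_{D_i}{=}\mathbf y_{D_i}]\,X_i{\ne}0,\qquad b_j\ \mapsto\ [Y_j{=}y_j]\,Y_j{\ne}0,$$

and output

$$\sum_{\mathbf y}\mathbb P(\neg\psi')=0.\tag{5}$$

In any mechanism, the event replacing $b_j$ holds exactly when $y_j\neq0$. The truth value of the event replacing $a_i$ is a function of $\mathbf y_{D_i}$, because no other dummy variable occurs in it. If (5) is satisfiable, then by Fact 2 some mechanism satisfies it. For that mechanism, these functions make $\psi$ true for all $\mathbf y\in\{0,1\}^\ell$.

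Conversely, given Skolem functions $s_i$, place the $Y_j$ first in the order and set $Y_j:=0$ and $X_i:=s_i(\mathbf Y_{D_i})$. Then $\psi'$ holds for every $\mathbf y$, so (5) is satisfied. ∎

**Theorem 9.** *$\mathrm{SAT}^{base\langle\Sigma\rangle}_{\mathcal L_3}$ and $\mathrm{SAT}^{lin\langle\Sigma\rangle}_{\mathcal L_3}$ are $\mathsf{NEXP}$-complete.*

*Proof.* Hardness is Lemma 8. The generator guesses the tables of $f_1,\dots,f_n$, which have at most $nc^n$ entries in total, and evaluates all sums directly. This takes exponential time, so Lemma 3 gives membership in $\mathsf{NEXP}$. ∎

Theorems 5, 7, and 9 together prove Theorem 1.

## 4 The Upper Bound for Polynomial Languages with Marginalization

*Polynomial* terms may also use subtraction and multiplication. Dörfler et al. (2025), and independently Ibeling et al. (2024), place the resulting counterfactual problem in the class $\mathsf{succ}\text{-}\exists\mathbb R$. Like them, we use that this class consists of the languages decided by nondeterministic real RAMs in exponential time (Bläser et al., 2024, Lemma 2). Convexity then gives the bound directly.

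**Theorem 10.** *$\mathrm{SAT}^{poly\langle\Sigma\rangle}_{\mathcal L_3}$ is in $\mathsf{succ}\text{-}\exists\mathbb R$, even with conditional probabilities as primitives.*

*Proof.* Expand all sums and list the exponentially many events $\varepsilon_1,\dots,\varepsilon_M$ in the resulting primitives. For a primitive $\mathbb P(\varepsilon\mid\delta)$, list both $\varepsilon\wedge\delta$ and $\delta$. The truth of the formula depends only on the vector $(\mathbb P(\varepsilon_1),\dots,\mathbb P(\varepsilon_M))$. By (2) and Carathéodory's theorem, the attainable vectors are exactly those given by distributions on at most $M+1$ mechanisms with a common order.

A real RAM guesses the order, the tables of these mechanisms, and nonnegative real weights summing to $1$. It then computes the vector, which also reveals any undefined conditional probability, and evaluates the formula. This takes exponential time. ∎

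## 5 Discussion

The probabilities play the same role on every layer: they form a convex combination of polynomially many profiles. The three complexities arise from how much of a mechanism must be remembered to compute its profile. On the first layer, one outcome suffices. On the second, the whole table of $f$ matters, but by (4) its rows contribute separately and can be discarded after use. On the third, one event can compare distant rows.

The upper bounds are unchanged if linear terms carry integer coefficients in binary, since (2) and (4) still hold and all totals still have polynomial length. The lower bounds hold already for one inequality, two equations, and one equation, respectively. By Fact 2, they also hold if only deterministic models are allowed.

## A Comparisons with the Original Proof

### A.1 On Section 3.2

Summing over outcomes also avoids a consistency problem in the recursion over interventions. Algorithm 1 of Dörfler et al. has one branch that leaves a variable alone and another that sets it to its current value. As printed, the two branches make their later guesses independently, although these guesses concern the same table entries. Consider

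$$\mathbb P\bigl([X_2{=}1](X_1{=}0\wedge X_3{=}0)\bigr)=1\quad\wedge\quad\mathbb P\bigl([X_1{=}0\wedge X_2{=}1]\,X_3{=}1\bigr)=1.$$

This formula is unsatisfiable, since an outcome under $[X_2{=}1]$ with $X_1=0$ also solves (1) for $[X_1{=}0\wedge X_2{=}1]$. Yet, starting from the values $(0,0,0)$, the two branches at $X_1$ can guess different values of $X_3$ after setting $X_2$ to $1$, and the algorithm accepts. The branches need to share their guesses. In (4) this is automatic, because all interventions with the same outcome are counted in the same summand.

### A.2 On Section 3.3

The brevity of Lemma 8 does not depend on choosing DQBF. Dörfler et al. take $c=2$ and start from Schönfinkel–Bernays sentences $\exists\mathbf x\forall\mathbf y\,\psi$ over $\{0,1\}$, where $\psi$ is built from equalities and relation symbols. The same method handles these directly.

Take a random variable $R$ for each relation symbol, and further variables $\mathbf X$ and $Z_1,Z_2,\dots$. Obtain $\psi'$ by replacing each atom $R(v_1,\dots,v_r)$ with $[Z_1{=}v_1\wedge\dots\wedge Z_r{=}v_r]\,R{=}1$, and each equality $v=v'$ with $[Z_1{=}v]\,Z_1{=}v'$. Output

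$$\sum_{\mathbf x}\sum_{\mathbf y}\mathbb P(\mathbf X{=}\mathbf x\wedge\neg\psi')=0.$$

In a mechanism satisfying this equation, the substituted events define the relations, and the outcome of $\mathbf X$ under the empty intervention is a witness for $\exists\mathbf x$. Conversely, given relations and a witness, set $\mathbf X$ to the witness, set each $Z_j:=0$, and let each $R$ compute its relation on $Z_1,\dots,Z_r$.
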